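# FROM PARETO REPORTS TO THE TRUE FRONT: VERIFICATION WITHOUT PAYING FOR THE LIBRARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Pareto shortlist computed from noisy scores raises an immediate question: is it the population front? Simultaneous procedures answer it by correcting for comparisons across all $K$ candidates. We show that this correction is unnecessary and determine the one that is needed. For a report of size $s$ on $d$ objectives, it suffices that the comparisons certifying the report are significant at two-sided level $\alpha/m$. Here $m=1$ for one reported label, $m=2$ for larger two-objective reports, and $m=\max\{s,d-1\}$ otherwise. The guarantee holds conditionally on the report, for every $K$ and every Gaussian covariance, without held-out data. The factor $m$ is exact as $\alpha\to0$, and the resulting critical value is optimal among all procedures up to an additive constant. When the report cannot be verified in full, we give inner and outer confidence sets that pay only for the surviving labels. Finally, a leave-one-out argument extends verification to arbitrary bounded scores with estimated variances. This finite-sample bound holds for every report, however rare, and for bounded $s,d$ it approaches the Gaussian critical value whenever $\log K=o(\sqrt n)$.

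## 1 INTRODUCTION

Readers use a Pareto shortlist to decide which models deserve attention. They rely on two claims: every listed candidate offers a real trade-off, and every omitted candidate is really dominated. Both concern population performance, while the list comes from a finite sample.

Anonymous (2027), our starting point, observes that a complete report contains its own dominance witnesses. That paper uses them to compute report-conditional intervals for the listed candidates. It notes that its certificates do not identify the population front unless comparisons with omitted labels are protected too. Outside the Gaussian model, its general guarantees for reusing selection data also require a report of non-negligible probability.

We study *report verification*: announcing that the observed front is the population front, with error controlled for each possible report. For one objective there is a classical answer. A winner that beats its competitors in unadjusted two-sided tests may be declared best, however many competitors there are (Gutmann & Maymin, 1987; Hung & Fithian, 2019; Sood, 2025).

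Those arguments use a convex selection event. A Pareto event is nonconvex, because an omitted label may have several witnesses and a trade-off may appear in several objectives. Our approach is to count *refutations*. Establishing a report takes comparisons with all $K$ candidates, but a wrong report is contradicted by a few true inequalities. Only these enter the error bound.

We prove three groups of results.

1. **The exact multiplicity of verification.** The report-conditional error at critical value $t$ is at most $2m\bar\Phi(t)$, and this bound is asymptotically attained (Theorems 1 and 2). Two objectives need only a constant correction. From three objectives onward, every procedure must pay for the report size.
2. **Partial verification.** Inner and outer confidence sets for the population front can be calibrated to the observed number of surviving labels (Theorem 3).
3. **Verification without a score model.** The same error bound holds for bounded i.i.d. records after an explicit correction to $t$ (Theorem 4). It requires no covariance matrix and no lower bound on the report probability. To our knowledge this is new even for one objective.

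## 2 Pareto Reports and Verification Targets

There are $K\ge2$ candidates with population scores $\theta\in\mathbb R^{K\times d}$ and observed scores $X$. Larger is better. One label dominates another if it is at least as good in every objective and better in some objective. Let $\widehat P$ and $P^*$ be the sets of nondominated labels under $X$ and $\theta$. Write $\Phi$ for the standard normal CDF and $\bar\Phi=1-\Phi$.

**Comparisons.** A comparison $e=(i,j,c)$ has statistic
$$z_e=(X_{ic}-X_{jc})/\sigma_{ijc}.$$
It is *null* if $\theta_{ic}\le\theta_{jc}$. When the scale is zero, $z_e$ is $+\infty$, $0$ or $-\infty$ according to the sign of the numerator. All scales below are symmetric in $i,j$ and satisfy the triangle inequality. Hence, for $t\ge0$,
$$z_{ijc}>t\ \text{ and }\ z_{jkc}>t\quad\Longrightarrow\quad z_{ikc}>t. \tag{1}$$

**Gaussian model.** Until Section 4.2, $X\sim\mathcal N(\theta,\Sigma)$ with arbitrary, possibly singular, $\Sigma$. The scale $\sigma_{ijc}$ is the standard deviation of $X_{ic}-X_{jc}$. Only these standard deviations need to be known.

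**The margin of a report.** A *certificate* for a nonempty set $P$ is a set of comparisons with two parts. For each ordered pair of distinct $p,q\in P$, it contains one comparison $(p,q,c)$. For each $i\notin P$, it contains all $d$ comparisons $(p,i,c)$ for one witness $p\in P$. The margin is the weakest statistic in the best certificate:
$$W_P=\min\Big\{\min_{p\ne q\in P}\max_c z_{pqc},\ \ \min_{i\notin P}\max_{p\in P}\min_c z_{pic}\Big\}. \tag{2}$$
It takes $O(Ksd)$ operations to evaluate, where $s=|P|$.

If $W_P>0$, then $\widehat P=P$. Indeed, every omitted label is dominated and no member of $P$ dominates another. By transitivity, no omitted label dominates a member of $P$ either. This is the witness argument of Anonymous (2027).

**Verification target.** We announce $P^*=\widehat P$ when $W_{\widehat P}$ exceeds a critical value, which may depend on $|\widehat P|$. We require
$$\mathbb P(\text{announce}\mid\widehat P=P)\le\alpha\qquad\text{for every }P\ne P^*\text{ of positive probability}. \tag{3}$$
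Averaging over reports then bounds the overall probability of a false announcement by $\alpha$.

## 3 From Report Structure to Exact Verification

Define
$$m(s,d)=\begin{cases}1,& s=1\text{ or }d=1,\\ 2,& s\ge2,\ d=2,\\ \max\{s,d-1\},& s\ge2,\ d\ge3,\end{cases}
\qquad t_\alpha(s,d)=\bar\Phi^{-1}\!\Big(\frac{\alpha}{2m(s,d)}\Big).$$

**Theorem 1** (Library-free verification)**.** *For every $K,\theta,\Sigma$, every $P\ne P^*$ of size $s\ge 1$ and every $t>0$,*
$$\mathbb P(W_P>t)\le 2\,m(s,d)\,\bar\Phi(t)\;\mathbb P(\widehat P=P).$$
*In particular, the critical value $t_\alpha(s,d)$ satisfies (3).*

The proof has a probabilistic part and a combinatorial part. Call $M$ a *formula* if it is built from the $z_e$ by finitely many minima, maxima, sign changes and additions of constants.

**Lemma 1** (Gaussian margin inequality)**.** *If $M$ is a formula and $M\le z_e$ for a null comparison $e$, then $\mathbb P(M\ge t)\le2\bar\Phi(t)\,\mathbb P(M>0)$ for all $t>0$.*

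**Lemma 2** (Few refutations)**.** *Let $P\ne P^*$ have size $s$. There is a finite family $\mathcal R$ of sets of comparisons, depending only on $(P,\theta)$, in which each $R$ has at most $s$ elements and contains a null comparison. With $M_R=\min\{W_P,\min_{e\in R}z_e\}$, the following hold for every score table.*

*(a) If $W_P>t\ge0$, then $M_R>t$ for some $R\in\mathcal R$.*

*(b) At most $m(s,d)$ sets $R\in\mathcal R$ have $M_R>0$.*

Appendix A proves both lemmas. Together they give Theorem 1:
$$\mathbb P(W_P>t)\le\sum_{R}\mathbb P(M_R>t)\le2\bar\Phi(t)\sum_R\mathbb P(M_R>0)\le2m\bar\Phi(t)\,\mathbb P(W_P>0). \tag{4}$$

**Optimality of the correction.** Let $\mathrm{err}(t;s,d)$ be the supremum of $\mathbb P(W_P>t\mid\widehat P=P)$ over Gaussian models and wrong reports of size $s$. The *population margin* is $W_{P^*}$ evaluated at $X=\theta$.

**Theorem 2** (Sharpness)**.** *Suppose $d\ge2$ or $s=1$, and write $m=m(s,d)$.*

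*(a) For every $t>0$, $\mathrm{err}(t;s,d)\ge1-\Phi(t)^m$. As $t\to\infty$,*
$$\mathrm{err}(t;s,d)\big/\{2m\bar\Phi(t)\}\to1.$$

*(b) Let $\alpha\le1/16$ and $0<\gamma<\sqrt{2\log(m/(16\alpha))}-1$. There are $K$ and $\Sigma$ with the following property. Take any procedure whose probability of announcing a wrong front is at most $\alpha$ for all $\theta$. At some $\theta$ with $|P^*|=s$ and population margin $\gamma$, it announces the true front with probability below $1/2$.*

Since $t_\alpha\le\sqrt{2\log(m/\alpha)}$, part (b) covers every positive $\gamma\le t_\alpha-4$. It allows procedures that know $\Sigma$, randomize, and control only unconditional error. The change between two and three objectives is therefore a property of the problem. Appendix B gives the constructions.

**The sample cost of verification.** A large library can make the true front hard to recover. Verifying it costs a further factor that does not depend on $K$.

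**Proposition 1** (Power)**.** *Let $X\sim\mathcal N(\theta,\Sigma/n)$ and $0<\omega<1/2$. Suppose that, at $n=n_0$, all statistics in some fixed certificate for $P^*$ are positive with probability at least $1-\omega$. Then, for $t>0$, $\mathbb P(W_{P^*}>t)\ge1-\omega$ whenever*
$$n\ge n_0\{1+t/\bar\Phi^{-1}(\omega)\}^2 .$$

For two objectives and $\alpha=\omega=.05$, the factor is below $5.6$ for every library and front size.

## 4 From Exact Verification to Partial and Distribution-Free Evidence

### 4.1 CONFIDENCE SETS FOR THE FRONT

One near tie can prevent verification of a complete report, although most labels can still be classified. Define
$$I_t=\Big\{j:\min_{q\ne j}\max_c z_{jqc}>t\Big\},\qquad O_t=\Big\{j:\text{no }p\in\widehat P\setminus\{j\}\text{ has }\min_c z_{pjc}>t\Big\}.$$
Thus $I_t$ contains the labels with significant evidence of optimality, and $O_t$ contains those that survive elimination by the report.

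**Theorem 3** (Partial verification)**.** *For every $K,\theta,\Sigma$, every $t>0$ and every integer $k\ge1$,*
$$\mathbb P\big(|O_{2t}|\le k,\ \text{and }I_t\subseteq P^*\subseteq O_t\text{ fails}\big)\le2k(k+d+1)\bar\Phi(t).$$

The data can choose $k$. For $k_j=2^j$, $j\ge0$, let $t_j$ make the bound equal to $\alpha/\{(j+1)(j+2)\}$. Use the first $j$ with $|O_{2t_j}|\le k_j$. A union bound gives $I_{t_j}\subseteq P^*\subseteq O_{t_j}$ with probability at least $1-\alpha$. Neither the screening radius nor the critical value involves $K$. Appendix B.4 shows that the exponent of $k$ cannot be reduced when $d\ge3$.

### 4.2 FINITE-SAMPLE VERIFICATION FOR BOUNDED SCORES

Now let $Y_1,\dots,Y_n\in[0,1]^{K\times d}$, $n\ge2$, be i.i.d. records with mean $\theta$. Dependence within a record is arbitrary. The report $\widehat P$ is the front of the full-sample mean.

For $e=(i,j,c)$, put $g_e(y)=y_{ic}-y_{jc}$. Choose a floor $L>0$ and define
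$$S_e=\sum_rg_e(Y_r),\qquad Q_e=\sum_rg_e(Y_r)^2,\qquad z_e=\frac{S_e}{\max\{\sqrt{Q_e},L\}}. \tag{5}$$
These scales satisfy the triangle inequality. When $Q_e\ge L^2$, $z_e$ is an increasing function of the paired Student statistic. The floor is a tuning choice and places no assumption on the distribution.

**Theorem 4** (Distribution-free verification)**.** *Let $t>0$ and suppose*
$$\Delta:=14\sqrt{\frac{(t+1)\log(Kd)}{L}}+\frac{16(t+1)^2}{L}\le1 .$$
*For every record distribution and every $P\ne P^*$ of size $s\ge1$, the margin computed from (5) satisfies*
$$\mathbb P(W_P>t+\Delta)\le2\,m(s,d)\,\bar\Phi(t)\;\mathbb P(\widehat P=P).$$
*If $L\ge\sqrt n$, the first term of $\Delta$ may be deleted. In that case Theorem 3 also holds, with $t+\Delta$ in place of $t$ inside the probability.*

Taking $t=t_\alpha(s,d)$, and abstaining if $\Delta>1$, gives (3) at every sample size. With $L=c\sqrt n$ and bounded $s,d$, the correction is $O(n^{-1/4}\sqrt{\log K})$. With unrestricted $s,d$, it vanishes when $\log(Kd)=o(n^{1/3})$.

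The error bound is *relative* to the report probability. This matters because a library has up to $2^K-1$ possible reports, so additive approximation errors cannot simply be summed over them. Appendix C obtains the relative bound from a pointwise inequality supported on the report event.

## 5 CRITICAL VALUES

Table 1 evaluates Theorem 1. The first two rows use library and report sizes from Anonymous (2027). The entries are normal quantiles, not experimental results.

Table 1: Critical values at $\alpha=.05$. All-pair Bonferroni protects $K(K-1)d$ one-sided comparisons. A max-T calibration would be smaller than Bonferroni, by an amount depending on $\Sigma$.

| Setting | $K$ | $d$ | $s$ | All-pair Bonferroni | Theorem 1 |
|---|---|---|---|---|---|
| Image pool | 21 | 5 | 5 | 4.07 | 2.58 |
| Bank library | 1024 | 5 | 190 | 5.62 | 3.65 |
| Two objectives | 1024 | 2 | any $s\ge2$ | 5.46 | 2.24 |

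## 6 Related Work

**Rank verification.** Gutmann & Maymin (1987) show that a winner can be verified without a multiplicity correction. Hung & Fithian (2019) extend this to exponential families by conditioning. Goldwasser et al. (2025) treat unequal Gaussian variances, and Sood (2025) treats general covariance. These are the closest results, and the case $d=1$ of Theorem 1 is theirs. Lemma 1 is a version of their conditional tail comparison that needs no convexity. It uses the Gaussian line decomposition of Lee et al. (2016).

**Inference for Pareto sets.** Anonymous (2027) supplies the witness structure and the report-conditional target. A recent certification method inverts one simultaneous rectangle for the score differences (arXiv:2612.43646). Bandit methods identify the front by adaptive sampling (Auer et al., 2016; Shan et al., 2026). Theorem 3 descends from subset selection (Gupta, 1965) and locally simultaneous inference (Zrnic & Fithian, 2024). The latter screens at a radius calibrated over the whole family, whereas our radius is twice the local critical value.

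**Conditional inference beyond Gaussian scores.** Panigrahi (2023) and Bakshi et al. (2026) obtain asymptotic validity for rare selections using held-out data or randomized selection. Theorem 4 is a finite-sample result for the unrandomized full-sample report. Its proof follows the pattern of Stein's method (Stein, 1972). Leave-one-out representations of a mean constraint go back to Hoeffding (1977), and Zhu & Duchi (2026) develop leave-one-out duality for mean tests. Soft maxima are used as in Chernozhukov et al. (2013).

## 7 Discussion and Conclusion

**What verification costs.** The multiplicity of a Pareto report is governed by the ways in which one mistake can be concealed. A false trade-off can appear in $d-1$ objectives. A wrongly omitted label can be covered by any of $s$ witnesses. In two dimensions the witnesses are ordered, and only two of them matter.

**Scope and limitations.** The library is fixed before evaluation. Theorem 3 is unconditional, and its distribution-free version uses the score range in place of estimated variances. The constants in Theorem 4 are conservative: the condition $\Delta\le1$ for its variance-adaptive form needs far more than a few thousand records. We do not know whether the $\log K$ term in that correction is necessary.

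**Conclusion.** The comparisons that establish an empirical Pareto front can also establish the population front. The significance level they need is determined by the report size and the number of objectives.

## REFERENCES

Anonymous. From Pareto fronts to statistical evidence: Selective inference for models and policies. Under review at ICLR, 2027.

P. Auer, C.-K. Chiang, R. Ortner, and M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.

S. Bakshi, L. Gao, Z. Gao, and S. Panigrahi. Flexible inference for winners with conditional validity. arXiv:2607.18545, 2026.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41, 2013.

J. Goldwasser, W. Fithian, and G. Hooker. Gaussian rank verification. Preprint, 2025.

S. S. Gupta. On some multiple decision (selection and ranking) rules. *Technometrics*, 7, 1965.

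S. Gutmann and Z. Maymin. Is the selected population the best? *Annals of Statistics*, 15, 1987.

W. Hoeffding. Some incomplete and boundedly complete families of distributions. *Annals of Statistics*, 5, 1977.

K. Hung and W. Fithian. Rank verification for exponential families. *Annals of Statistics*, 47, 2019.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44, 2016.

S. Panigrahi. Carving model-free inference. *Annals of Statistics*, 51, 2023.

L. T. Shan, J. Ai, and Z. Ren. Beyond scalar leaderboards: Adaptive sampling for Pareto frontier identification in multi-objective LLM arenas. arXiv:2610.27447, 2026.

A. Sood. Powerful rank verification for multivariate Gaussian data with any covariance structure. Preprint, 2025.

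Statistical inference for prompt-dependent Pareto ranking in multi-objective LLM evaluation. arXiv:2612.43646.

C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Sixth Berkeley Symposium*, 1972.

Y. Zhu and J. C. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.

T. Zrnic and W. Fithian. Locally simultaneous inference. *Annals of Statistics*, 52, 2024.

## A PROOFS FOR THE GAUSSIAN MODEL

We use standard facts about the normal tail. The Mills ratio
$$\mathsf R(x)=\bar\Phi(x)/\Phi'(x)=\int_0^\infty e^{-xv-v^2/2}\,dv$$
is decreasing, and $1/2\le1/\mathsf R(x)\le x+1$ for $x\ge0$. The function $\Lambda(x)=-\log\{2\bar\Phi(x)\}$ has $\Lambda(0)=0$ and $\Lambda'=1/\mathsf R$. It is therefore convex, and superadditive on $[0,\infty)$.

### A.1 Proof of Lemma 1

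If $e$ has scale zero, then $z_e\le0$ almost surely and there is nothing to prove. Otherwise, $u=z_e-\mathbb Ez_e$ is standard normal, and $z_e\le u$ because $e$ is null.

Condition on $X-\operatorname{Cov}(X,u)\,u$, which is independent of $u$. Each statistic with positive scale becomes an affine function of $u$ whose slope is a correlation. Each statistic with zero scale is constant. So $M=M(u)$ is either identically $-\infty$ or 1-Lipschitz, and $M(u)\le u$.

Put $p=2\bar\Phi(t)$. For $u>t$, define $\tau(u)$ by $\bar\Phi(\tau(u))=\bar\Phi(u)/p$. Superadditivity of $\Lambda$ gives $\bar\Phi(u)/p\le\bar\Phi(u-t)$, so
$$u-t\le\tau(u)\le u.$$
Hence $\tau$ maps $\{M>t\}$ into $\{M>0\}$. In the coordinate $\bar\Phi(u)$, Gaussian measure is Lebesgue measure and $\tau$ is multiplication by $1/p$. Therefore $\mathbb P(M>t)\le p\,\mathbb P(M>0)$, conditionally and hence unconditionally. Applying this at $t'<t$ and letting $t'\uparrow t$ gives the bound for $\{M\ge t\}$. □

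### A.2 Proof of Lemma 2

If $d=1$ and $s\ge2$, then $W_P\le0$ and the empty family works. Assume otherwise. Either $P^*\subsetneq P$, or $P^*\setminus P$ is nonempty.

**Case 1: $P^*\subsetneq P$.** Here $s\ge2$. Choose $p\in P\setminus P^*$. Following population dominators to a maximal one gives $q\in P^*\subset P$ that dominates $p$. All $d$ comparisons $(p,q,c)$ are null. Let $\mathcal R$ consist of these singletons.

If $W_P>t$, some $z_{pqc}$ exceeds $t$, which proves (a). If $W_P>0$, some $z_{qpc}$ is positive, so at most $d-1\le m(s,d)$ of the $z_{pqc}$ are positive. This proves (b).

**Case 2: there is $i\in P^*\setminus P$.** No $p\in P$ dominates $i$ in the population. For each $p\in P$, choose $c(p)$ such that $(p,i,c(p))$ is null.

If $s=1$ or $d\ge3$, let $\mathcal R$ consist of these $s$ singletons. When $W_P>t$, the witness $p$ for $i$ has $z_{pic}>t$ for every $c$, which proves (a). Part (b) holds because $s\le m(s,d)$.

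If $d=2$ and $s\ge2$, let $\mathcal R$ consist of the sets
$$R_p=\{(p,i,c(p))\}\cup\{(p,q,c(p)):q\in P\setminus\{p\},\ c(q)=c(p)\},\qquad p\in P.$$
If $M_{R_p}>0$, then $p$ is the strict maximizer of objective $c(p)$ within its class $\{q\in P:c(q)=c(p)\}$. There are at most two classes, which proves (b).

For (a), suppose $W_P>t$. Each of two reported labels beats the other by more than $t$ in some objective. There are only two objectives, so $|z_{pqc}|>t$ for all distinct $p,q\in P$ and both $c$. Let $p_0$ be a witness for $i$ with margin above $t$, and put $c=c(p_0)$. Let $p$ maximize $X_{pc}$ over the class of $p_0$. Then $z_{pqc}>t$ for every other $q$ in the class. Also $z_{pic}>t$, either because $p=p_0$ or by (1). Thus $M_{R_p}>t$. □

### A.3 Proof of Proposition 1

Zero-scale comparisons in the certificate are deterministic, so they equal $+\infty$. For the others, write $z_e=\sqrt n\,\delta_e+\xi_e$, where each $\xi_e$ is standard normal and their joint law does not depend on $n$. The hypothesis forces $\sqrt{n_0}\,\delta_e\ge\bar\Phi^{-1}(\omega)>0$ for each $e$. For the stated $n$, this gives $\sqrt n\,\delta_e\ge\sqrt{n_0}\,\delta_e+t$. Using the same $\xi$ at both sample sizes, positivity of the certificate at $n_0$ implies $W_{P^*}>t$ at $n$. □

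### A.4 Proof of Theorem 3

Let $G_j=\max_{q\ne j}\min_cz_{qjc}$. Then $I_t=\{j:G_j<-t\}$, and $G_p\le0$ for every $p\in\widehat P$.

Let $H$ be the $(k+1)$th smallest $G_j$. It is the formula $\max_{|A|=k}\min_{j\notin A}G_j$. If $K\le k$, set $H=+\infty$ and omit it from the minima below. In either case, $H>r$ means that at most $k$ labels have $G_j\le r$. Since $\{j:G_j\le2t\}\subseteq O_{2t}$, the event $|O_{2t}|\le k$ implies $H>2t$.

**Inner errors.** For each $j\notin P^*$, fix a population dominator $q(j)$ and set
$$M_{jc}=\min\{z_{j,q(j),c},\,-G_j,\,H\}.$$
The comparison is null. If $|O_{2t}|\le k$ and $j\in I_t$, then $M_{jc}>t$ for some $c$. On the other hand, $M_{jc}>0$ requires $G_j<0<H$, so at most $kd$ of these formulas are positive at once. By Lemma 1, inner errors have probability at most $2kd\,\bar\Phi(t)$.

**Outer errors.** Fix a subset $\mathcal I\subseteq P^*$ of size $\min\{k+1,|P^*|\}$. For $i\in\mathcal I$ and $p\ne i$, choose a null comparison $(p,i,c(p,i))$ and set
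$$M'_{ip}=\min\{z_{p,i,c(p,i)},\ t-G_p,\ H-t\}.$$
Suppose $|O_{2t}|\le k$ and $P^*\not\subseteq O_t$. Since $|O_t|\le k$, some $i\in\mathcal I$ lies outside $O_t$. Its reported witness $p$ then has $M'_{ip}\ge t$.

Positivity of $M'_{ip}$ requires $G_p<t<H$. For each $i$, this allows at most $k$ labels $p$. By Lemma 1, outer errors have probability at most $2k(k+1)\bar\Phi(t)$. Adding the two bounds proves the theorem. □

## B LOWER BOUNDS

### B.1 Constructions

Let $Z\sim\mathcal N(\mu,\Gamma)$ have $m=m(s,d)$ coordinates with unit variances. In each construction $P=\{1,\dots,s\}$, and every score not written as a coordinate of $Z$ is deterministic.

- **$s=1$.** Take $X_0=0$ and $X_1=(Z_1,1,\dots,1)$.
- **$s\ge2$, $d\ge3$, $m=s$.** Take $X_0=0$ and $X_p=(Z_p,\,p,\,s+1-p,\,1,\dots,1)$ for $p\in P$. The second and third objectives separate the reported labels. Label $p$ witnesses the omission of $0$ with margin $Z_p$.
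- **$s\ge2$, $d\ge3$, $m=d-1$.** Take $X_1=(Z_1,\dots,Z_{d-1},0)$, $X_2=(0,\dots,0,1)$ and $X_p=(-p,\dots,-p,p)$ for $3\le p\le s$. No label is omitted. The smallest term in (2) is the one in which label 1 must beat label 2.
- **$s\ge2$, $d=2$.** For a large constant $A$, take $X_0=(0,0)$, $X_1=(Z_1,A)$, $X_2=(A,Z_2)$ and $X_p=(pA,-pA)$ for $3\le p\le s$.

Substitution in (2) gives $W_P=\max_jZ_j$. Also $\widehat P=P$ when this maximum is positive, and $\widehat P\ne P$ when it is negative. In the last construction, these statements hold on $\|Z\|_\infty<A/2$, an event whose probability tends to one as $A\to\infty$. The same statements hold for $P^*$ with $\mu$ in place of $Z$.

### B.2 Proof of Theorem 2(a)

Take every $\mu_j=-\delta$, so that $P\ne P^*$. Letting $A\to\infty$ and $\delta\downarrow0$ gives
$$\mathrm{err}(t;s,d)\ge\frac{\mathbb P(\max_jZ_j>t)}{\mathbb P(\max_jZ_j>0)},\qquad Z\sim\mathcal N(0,\Gamma).$$
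The choice $\Gamma=I$ proves the first claim.

For the second, take equicorrelation $\rho\in(0,1)$. Then
$$\mathbb P(Z_1>t,Z_2>t)\le\bar\Phi\big(t\sqrt{2/(1+\rho)}\big)=o(\bar\Phi(t)).$$
By the Bonferroni inequalities, the numerator is $(m+o(1))\bar\Phi(t)$. The denominator does not depend on $t$ and tends to $1/2$ as $\rho\uparrow1$. Letting $t\to\infty$ and then $\rho\uparrow1$ gives the lower limit. Theorem 1 gives the upper limit. □

### B.3 Proof of Theorem 2(b)

We use the truncated second-moment method (Ingster & Suslina, 2003). Take $\Gamma=I$. Choose $\delta>0$ so that $h=\gamma+\delta$ satisfies $(h+1)^2\le2\log(m/(16\alpha))$, and take $A>2h$.

Under $\theta^0$, let every $\mu_j=-\delta$, so that $P$ is wrong. Under $\theta^j$, change the $j$th mean to $\gamma$. Then $P^*=P$ and the population margin is $\gamma$. Let $\varphi\in[0,1]$ be the probability, given the data, that the procedure announces $P$. Validity gives $\mathbb E_0\varphi\le\alpha$.

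Under $\theta^0$, the variables $V_j=Z_j+\delta$ are independent standard normals. Define the truncated likelihood ratios
$$\mathcal L_j=e^{hV_j-h^2/2}\,\mathbf 1\{V_j\le h+1\}.$$
They are independent, with $\mathbb E_0\mathcal L_j\le1$ and $0\le\mathcal L_j\le m/(16\alpha)$. Their average $\bar{\mathcal L}$ thus has variance at most $1/(16\alpha)$. By Cauchy–Schwarz,
$$\frac1m\sum_j\mathbb E_j\varphi\le\bar\Phi(1)+\mathbb E_0[\varphi\bar{\mathcal L}]\le\bar\Phi(1)+\alpha+\sqrt{\alpha\operatorname{Var}_0\bar{\mathcal L}}\le\bar\Phi(1)+\frac1{16}+\frac14<\frac12 .$$
So some $\theta^j$ has the claimed property. □

### B.4 The exponent in Theorem 3

Let $d\ge3$ and split $K=k$ labels into two equal groups. The first scores are independent with unit variance. They have mean $0$ in group one and mean $1/k$ in group two. Choose the other scores deterministically, so that each group is an antichain and group one exceeds group two in all of them.

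Every label lies in $P^*$, and all of group one is reported. The largest first-score statistic of a group-one label against a group-two label is $(2+o_{\mathbb P}(1))\sqrt{\log k}$. Coverage of $P^*$ by $O_t$ therefore needs $t\ge(2-o(1))\sqrt{\log k}$. For fixed $d$ and $\alpha$, this matches the critical value in Theorem 3 to first order.

## C VERIFICATION FOR BOUNDED RECORDS

Lemma 2 uses only (1), so it applies to the statistics (5). It remains to replace Lemma 1. Write $y^{-r}$ for a sample $y$ with record $r$ deleted.

### C.1 A leave-one-out margin inequality

**Lemma 3.** *Let $U$ map records to $[-1,1]$, with $\mathbb EU(Y_1)\le0$. For a sample $y$ of size $n$, write $U_r=U(y_r)$, $S=\sum_rU_r$ and $Q=\sum_rU_r^2$. Let $M$ be a real measurable function of samples of sizes $n$ and $n-1$. Suppose that, for some $a\ge0$ and every $y$ of size $n$:*

*(i) $|M(y)-M(y^{-r})|\le2/L$ for every $r$;*

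*(ii) $\sum_r\{M(y)-M(y^{-r})\}^2\le e^{2a}$;*

*(iii) if $M(y)>0$, then $S\ge M(y)\max\{\sqrt Q,L\}$.*

*Let $t>0$ and $b=t+1$, and assume $\varepsilon:=a+4b/L\le1/2$. Then, for $n$ i.i.d. records,*
$$\mathbb P\big(M\ge t+1.3\,ab+13b^2/L\big)\le2\bar\Phi(t)\,\mathbb P(M>0).$$

**Proof: a statistic with nonpositive mean.** Set $\kappa=e^{-\varepsilon}$ and $T=e^\varepsilon(t+4b/L)$. Since $e^{1/2}<1.65$, we have $T+1\le2b$. Also $L\ge8b$. Let $[x]_0^T$ denote $x$ clipped to $[0,T]$, and define
$$h(x)=\exp\big\{\kappa\Lambda\big([x-4/L]_0^T\big)\big\}.$$
This function equals $1$ for $x\le4/L$ and equals $h_*=e^{\kappa\Lambda(T)}$ for $x\ge T+4/L$. Between these points,
$$h'(x)=\kappa h(x)/\mathsf R(x-4/L).$$
In particular, $\log h$ is $2b$-Lipschitz.

For any sample, put
$$\Pi(y)=\int_0^1\prod_j\{1-\lambda U(y_j)\}\,d\lambda\ \ge0 .$$
Differentiating the product in $\lambda$ gives the identity
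$$\sum_rU_r\,\Pi(y^{-r})=1-\prod_r(1-U_r). \tag{6}$$
Now define
$$D(y)=\sum_rU_r\,\Pi(y^{-r})\,\big\{h(M(y^{-r}))-1\big\}.$$
In each summand, $U_r$ is independent of the remaining factor, which is bounded and nonnegative. Hence $\mathbb ED\le0$. We will show that, for every $y$,
$$D(y)\ge h_*\mathbf 1\{M(y)>T+6/L\}-(1+2b/L)\,\mathbf 1\{M(y)>0\}. \tag{7}$$

**Proof: the leading term.** Write $x=M(y)$ and $x_r=M(y^{-r})$. If $x\le2/L$, then (i) gives $x_r\le4/L$ for all $r$. So $D=0$ and (7) holds.

Assume $x>2/L$. By (iii), $S\ge xL>2$, and in particular $Q>0$. By (6),
$$D=\{h(x)-1\}\Big\{1-\prod_r(1-U_r)\Big\}-B,\qquad B=\sum_rU_r\Pi(y^{-r})\{h(x)-h(x_r)\}.$$
We have $0\le\prod_r(1-U_r)\le e^{-S}\le e^{-xL}$ and $h(x)-1\le2bx\,e^{2bx}$. Their product is at most $2bx\,e^{-xL/2}\le2b/L$. Therefore
$$D\ge h(x)-1-2b/L-B. \tag{8}$$

**Proof: comparison with the Mills ratio.** Let $\psi(w)=w-\log(1+w)$. The ratio $\psi(w)/w^2=\int_0^1v(1+vw)^{-1}dv$ decreases in $w>-1$. Thus, for $|u|\le1$ and $0\le\lambda\le1$,
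$$1-\lambda u\le\exp\{-\lambda u-u^2\psi(\lambda)\}.$$
Multiply over $j\ne r$ and use $U_r\le1$ and $U_r^2\le1$:
$$\prod_{j\ne r}(1-\lambda U_j)\le e^{-\lambda S-Q\psi(\lambda)+\lambda+\psi(\lambda)}=\frac{e^{-\lambda(S-2)-Q\psi(\lambda)}}{1+\lambda}.$$
Substitute $v=\log(1+\lambda)$, so that $\lambda\ge v$ and $\psi(\lambda)=e^v-1-v\ge v^2/2$. Since $S>2$,
$$\sqrt Q\,\Pi(y^{-r})\le\sqrt Q\int_0^\infty e^{-v(S-2)-Qv^2/2}dv=\mathsf R\Big(\frac{S-2}{\sqrt Q}\Big)\le\mathsf R(x-2/L). \tag{9}$$
The last step uses (iii), through $(S-2)/\sqrt Q\ge(S-2)/\max\{\sqrt Q,L\}\ge x-2/L$.

**Proof: the remainder.** Consider $\xi$ with $|\xi-x|\le2/L$ at which $h'(\xi)$ exists and is nonzero. Then $\xi-4/L\le x-2/L$. Since $\mathsf R$ decreases,
$$\mathsf R(x-2/L)\,h'(\xi)\le\kappa h(\xi)\le\kappa e^{4b/L}h(x)=e^{-a}h(x).$$
Integrate this bound between $x_r$ and $x$. By (9), Cauchy–Schwarz and (ii),
$$|B|\le e^{-a}h(x)\sum_r\frac{|U_r|}{\sqrt Q}\,|x-x_r|\le h(x).$$
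So (8) gives $D\ge-1-2b/L$. If moreover $x>T+6/L$, then $h(x_r)=h(x)=h_*$ for all $r$. In that case $B=0$ and $D\ge h_*-1-2b/L$. This proves (7).

**Proof: calibration.** Taking expectations in (7) gives
$$\mathbb P(M>T+6/L)\le(1+2b/L)\,e^{-\kappa\Lambda(T)}\,\mathbb P(M>0).$$
By convexity and $\Lambda'\ge1/2$,
$$\kappa\Lambda(T)\ge\Lambda(\kappa T)=\Lambda(t+4b/L)\ge\Lambda(t)+2b/L.$$
The prefactor is therefore at most $e^{-\Lambda(t)}=2\bar\Phi(t)$. Finally, $e^\varepsilon-1\le1.3\varepsilon$ on $[0,1/2]$, so
$$T+\frac6L-t\le1.3\,at+\frac{5.2\,bt+6.6\,b+6}{L}<1.3\,ab+\frac{13b^2}{L}.\qquad\square$$

### C.2 Proof of Theorem 4

Put $b=t+1$ and $\ell=\log(Kd)$. The assumption $\Delta\le1$ gives $L\ge16b^2$. Fix $R\in\mathcal R$ from Lemma 2 and a null comparison $e_0\in R$. It suffices to show
$$\mathbb P(M_R>t+\Delta)\le2\bar\Phi(t)\,\mathbb P(M_R>0), \tag{10}$$
because summing over $R$ as in (4) then proves the main claim.

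**Deleting one record.** Let $\hat z_e=[z_e]_0^{2b}$, and let $N_e$ be the denominator in (5). Put $v_{er}=g_e(y_r)/N_e(y)$. Then $|v_{er}|\le1/L$ and $\sum_rv_{er}^2\le1$. We have
$$z_e(y^{-r})=\varrho\,\{z_e(y)-v_{er}\},\qquad1\le\varrho:=\frac{N_e(y)}{N_e(y^{-r})}\le(1-v_{er}^2)^{-1/2}.$$
Subtracting $v_{er}$ changes a clipped value by at most $|v_{er}|$. Multiplying by $\varrho$ changes it by at most $2b(1-1/\varrho)\le2b\,v_{er}^2$. Hence $\delta_{er}=|\hat z_e(y)-\hat z_e(y^{-r})|$ satisfies
$$\delta_{er}\le(1+2b/L)|v_{er}|\le\frac2L,\qquad\Big(\sum_r\delta_{er}^2\Big)^{1/2}\le e^{2b/L}. \tag{11}$$

**Smoothing the margin.** By (2), $M_R$ is a formula with at most three layers. The outer minimum has at most $s(s-1)+(K-s)+s\le K^2$ arguments. Each argument is a single statistic, a maximum of $d$ statistics, or a maximum of $s$ minima of $d$ statistics.

Let $\beta=\sqrt{3L\ell/(16b)}$. Replace each minimum and maximum of $k$ arguments by, respectively,
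$$-\frac1\beta\log\sum_{i=1}^ke^{-\beta x_i}\qquad\text{and}\qquad\frac1\beta\log\Big(\frac1k\sum_{i=1}^ke^{\beta x_i}\Big).$$
Each replacement lowers the value by between $0$ and $(\log k)/\beta$. Call the resulting function $F$, and set $\widetilde M=F(\hat z)$. Clipping commutes with minima and maxima, so
$$[M_R]_0^{2b}-3\ell/\beta\le\widetilde M\le[M_R]_0^{2b}. \tag{12}$$

**Checking Lemma 3.** Take $U=g_{e_0}$. Condition (iii) follows from (12) and $M_R\le z_{e_0}$.

The partial derivatives of each soft minimum or maximum are nonnegative and sum to one. The same is then true of the gradient $w=\nabla F$. So $F$ and all its intermediate values are 1-Lipschitz in the maximum norm, and (11) gives (i).

If the input of $F$ moves by at most $2/L$ in the maximum norm, each partial derivative of a soft minimum or maximum changes by a factor of at most $e^{4\beta/L}$. By the chain rule over three layers, each $w_e$ changes by a factor of at most $e^{12\beta/L}$. Integrating along the segment from $\hat z(y)$ to $\hat z(y^{-r})$ gives
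$$|\widetilde M(y)-\widetilde M(y^{-r})|\le e^{12\beta/L}\sum_ew_e(\hat z(y))\,\delta_{er}.$$
The weights do not depend on $r$. Minkowski's inequality and (11) thus give (ii) with $a=(12\beta+2b)/L$.

**Constants.** Write $\Delta=\Delta_1+\Delta_2$ for the two terms in the theorem. The choice of $\beta$ gives
$$\frac{16\beta b}{L}=\frac{3\ell}{\beta}=\sqrt{\frac{48\,b\ell}{L}}\le\frac{\Delta_1}2 .$$
Since $b\ge1$, we get $a+4b/L=(12\beta+6b)/L\le3\Delta/8<1/2$, so Lemma 3 applies. Moreover,
$$1.3\,ab+\frac{13b^2}L+\frac{3\ell}\beta\le\frac{16\beta b}L+\frac{16b^2}L+\frac{3\ell}\beta\le\Delta .$$
As $t+\Delta<2b$, inequality (12) shows that $M_R>t+\Delta$ implies $\widetilde M>t+1.3ab+13b^2/L$. It also shows that $\widetilde M>0$ implies $M_R>0$. Lemma 3 now yields (10).

**The case $L\ge\sqrt n$.** Every denominator in (5) now equals $L$. Deleting one record changes each statistic, and hence each formula, by at most $1/L$. Any formula $M\le z_{e_0}$ with $e_0$ null therefore satisfies (i)–(iii) with $a=0$, without smoothing. With $\Delta=16b^2/L\le1$, Lemma 3 gives
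$$\mathbb P(M\ge t+\Delta)\le2\bar\Phi(t)\,\mathbb P(M>0).$$
Using this in place of Lemma 1, in (4) and in Appendix A.4 at threshold $t+\Delta$, proves the remaining claims. □
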